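# The tunnelling exponent of quantum annealing in Gaussian Hopfield models with any fixed number of patterns

Claude

*Autonomous unpublished manuscript*

**Quantum annealing slows down where the gap above the instantaneous ground state is small. For the Hopfield model with $N$ spins and two Gaussian patterns, a semiclassical analysis by Knysh predicts of order $\log N$ stretched-exponentially small gaps in the glassy phase. We prove a limit law for the smallest gap, for every fixed number $p\ge2$ of Gaussian patterns. If $\Delta_{\min}$ is the minimum gap in the spin-flip-symmetric sector over all transverse fields $\Gamma$, then $N^{-3/4}\ln(1/\Delta_{\min})$ converges in distribution. The limit is almost surely positive and finite. It is the supremum of the tunnelling distances between competing maxima of an explicit Gaussian field. We also prove that, with probability as close to one as desired, of order $\log N$ dyadic ranges of the field each contain a bottleneck with gap $\exp[-\Theta((\Gamma N)^{3/4})]$.**

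Quantum annealing [1,2] minimises an Ising energy by slowly switching off a transverse field. The adiabatic theorem guarantees success in a time polynomial in the system size and the inverse gap [3]. First-order transitions typically make this gap exponentially small [4]. When the transition is continuous, the main obstacle may instead be an avoided crossing inside the glassy phase [5,6].

Knysh [7] developed this scenario for the Hopfield model with two Gaussian patterns. He mapped its low-lying spectrum to that of a particle on a ring in a random potential. He obtained gaps $\exp[-c(\Gamma N)^{3/4}]$ at an expected number $\alpha\ln N$ of fields, with $\alpha\approx0.15$ found numerically. The derivation uses a saddle-point path integral and a semiclassical tunnelling formula, without error bounds. It is also specific to two patterns, because it describes the potential near its minimum by a conditioned Markov process in the angle [8].

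Later studies of quantum Hopfield gaps use large-$N$ expansions for binary patterns [9,10]. Rigorous gap asymptotics are known for permutation-invariant models [11], but Gaussian patterns destroy that symmetry.

This paper works directly with the spin Hamiltonian, for any fixed $p\ge2$. It proves upper and lower bounds on the minimum gap that match, including the constant in the exponent. The random potential, effective mass and scaling exponents that guide the proof come from [7]. The Gaussian limit of the classical two-pattern potential appears earlier in [12]. Our decay estimate adapts Agmon's method [13,14].

## Results

**Summary.** Below the critical field $\Gamma=1$, the magnetisation has a nearly deterministic length. Its direction is selected by a random landscape of height $\sqrt N$ and moves with a mass of order $N$. A jump of the optimal direction therefore costs an action of order $N^{3/4}$. We show that these jumps determine the minimum gap on the scale $N^{3/4}$, and that they occur at a positive fraction of all small dyadic scales.

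**The model and its limiting landscape.** Fix $p\ge2$, and let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^p$. The Hamiltonian is

$$H=-\frac N2|\hat m|^2-\Gamma\sum_i\sigma_i^x,\qquad \hat m=\frac1N\sum_i\xi_i\sigma_i^z .$$

Annealing stays in the subspace of even vectors, $\phi(-\sigma)=\phi(\sigma)$. Let $\Delta(\Gamma)$ be the difference between the two lowest eigenvalues on this subspace. Put

$$\Delta_{\min}=\inf_{\Gamma\ge0}\Delta(\Gamma),\qquad L(\Gamma)=N^{-3/4}\ln(1/\Delta(\Gamma)).$$

With $Z$ a standard Gaussian variable, define

$$\rho_t=\mathbb E\frac{Z^2}{\sqrt{t^2+Z^2}},\qquad \Gamma_t=t\rho_t,\qquad \lambda_t=\frac{t^2}{2}\,\mathbb E\,(t^2+Z^2)^{-5/2}.$$

As $t$ runs from $0$ to $\infty$, $\Gamma_t$ increases from $0$ to $1$. For small $t$, $\Gamma_t\asymp t$ and $\lambda_t\asymp t^{-2}$.

Let $\mathcal S$ be the unit sphere of $\mathbb R^p$ with antipodal points identified, and set $f_{t,u}(\xi)=\sqrt{t^2+(\xi\cdot u)^2}$. Let $X_t(u)$, for $t\ge0$ and $u\in\mathcal S$, be the centred Gaussian field with covariance $\mathbb E[f_{t,u}(\xi)f_{s,v}(\xi)]$. It is continuous, and smooth for $t>0$. Define

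$$D_t(u)=\max X_t-X_t(u),\qquad d_t(u,v)=\inf_{\text{paths }u\to v}\int\sqrt{\lambda_tD_t}\;d\ell .$$

Let $\mathcal A_t$ be the $d_t$-diameter of the set of maximisers of $X_t$, and let $\mathcal A=\sup_{t>0}\mathcal A_t$.

**Theorem 1.** *For every fixed $p\ge2$, almost surely $0<\mathcal A<\infty$, and*

$$N^{-3/4}\ln(1/\Delta_{\min})\longrightarrow\mathcal A\qquad\text{in distribution as }N\to\infty .$$

Write $t_k=2^{-k}$ and $J_k=[t_k,2t_k]$.

**Theorem 2.** *For every fixed $p\ge2$ there is $\kappa>0$ with the following property. Given $\delta>0$, there are $c,C>0$ such that for large $N$, with probability at least $1-\delta$, at least $c\ln N$ integers $k\ge1$ with $t_k\ge N^{-\kappa}$ satisfy*

$$e^{-C(t_kN)^{3/4}}\le\min_{t\in J_k}\Delta(\Gamma_t)\le e^{-c(t_kN)^{3/4}} .$$

*For each of these $k$, the ground states at the two ends of the window have overlap at most $\delta$.*

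**From the spectrum to the landscape.** Put $\varepsilon=N^{-\kappa}$ and $\mathcal M_t=\{D_t\le\varepsilon^2\}$. Let $\mathcal A_t^\varepsilon$ be the diameter of $\mathcal M_t$ in the metric obtained from $d_t$ by replacing $D_t$ with $D_t+\varepsilon^2$.

A *switch* consists of a closed interval $J$ and disjoint closed sets $A,B\subset\mathcal S$ such that

- $\mathcal M_t\subset A\cup B$ for all $t\in J$;
- $\mathcal M_t\subset A$ at one endpoint of $J$, and $\mathcal M_t\subset B$ at the other.

Its *action* is $a=\inf_{t\in J}d_t(A,B)$.

**Proposition 3.** *Let $\kappa=\kappa(p)$ be small enough and fix $T\ge1$. The patterns can be coupled with $X$ so that, with probability tending to one, the following hold with uniform $o(1)$ terms.*

*(a) $L(\Gamma_t)\le(1+o(1))\mathcal A^\varepsilon_t+\varepsilon$ for all $t\in[\varepsilon,T]$.*

*(b) Every switch with $J\subset[\varepsilon,T]$ and $a\ge\varepsilon$ has $\max_{t\in J}L(\Gamma_t)\ge(1-\varepsilon)a-3\varepsilon$. If $A$ and $B$ are at angular distance at least $\varepsilon$, the ground states at the endpoints of $J$ have overlap $o(1)$.*

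**Proposition 4.** *For each $\delta>0$ and all large $T$,*

$$\limsup_{N\to\infty}\Pr\Big(\sup_{\Gamma\notin[\Gamma_{1/T},\Gamma_T]}L(\Gamma)>\delta\Big)\le\delta .$$

Both propositions are proved in Methods.

**Crossings in the landscape.** The next two statements concern only $X$. They are proved in the Supplementary Information.

**Proposition 5.** *Almost surely, for every $t>0$, $X_t$ has at most two maximisers, and if it has two then $\partial_tX_t$ takes different values at them. For fixed $t>0$ the maximiser is almost surely unique.*

**Proposition 6.** *Given $\delta>0$, there are $c,C>0$ such that for large $n$, with probability at least $1-\delta$, at least $cn$ indices $k\le n$ have the following property. Some spherical cap of radius $13t_k$ contains closed sets $A,B$, at angular distance at least $t_k$, such that*

- *for $t\in J_k$, $D_t\le Ct_k^{3/2}$ on the cap and $D_t\ge t_k^{3/2}$ outside the interior of $A\cup B$;*
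- *$D_{t_k}\ge t_k^{3/2}$ on $A$, and $D_{2t_k}\ge t_k^{3/2}$ on $B$.*

*Proof of Theorem 2.* Take $n=\lfloor\kappa\log_2N\rfloor$. Each index from Proposition 6 gives a switch on $J_k$. Since $\lambda_t\asymp t_k^{-2}$ there, its action is at least $ct_k^{3/4}$. Geodesics inside the cap give $\mathcal A^\varepsilon_t\le Ct_k^{3/4}$. As $\varepsilon=o(t_k^{3/4})$, Proposition 3 gives both claims. ∎

*Proof of Theorem 1.* Let $I=[1/T,T]$ and $\mathcal A^{(T)}=\sup_I\mathcal A_t$. We first show that $\max_IL(\Gamma_t)-\mathcal A^{(T)}\to0$ in probability under the coupling.

As $\varepsilon\to0$, any sequence $t\in I$, $u,v\in\mathcal M_t$ has a subsequence converging to some $t_0$ and two maximisers of $X_{t_0}$. Appending short arcs to a nearly optimal path between these maximisers shows that $\limsup_{\varepsilon\to0}\sup_I\mathcal A_t^\varepsilon\le\mathcal A^{(T)}$. Proposition 3(a) gives the upper bound.

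For the lower bound, $L\ge-o(1)$ on $I$, since $\Delta\le CN$. Suppose $\mathcal A_{t_0}>0$ for some $t_0\in I$. By Proposition 5, $t_0$ is interior to $I$ and there are exactly two maximisers. Let $A,B$ be small closed balls around them. The function $\max_AX_t-\max_BX_t$ vanishes at $t_0$ and has nonzero derivative there. So a short interval around $t_0$ gives a switch for all small $\varepsilon$.

Outside the interior of $A\cup B$, $D_t/D_{t_0}\to1$ uniformly as $t\to t_0$. Taking the balls small and then the interval short makes the action arbitrarily close to $\mathcal A_{t_0}$. Proposition 3(b) gives the lower bound.

By Proposition 4, $\sup_\Gamma L$ is tight. Hence the increasing limit $\mathcal A$ of $\mathcal A^{(T)}$ is finite. Letting $N\to\infty$ and then $T\to\infty$ proves convergence in distribution.

Finally, take an index from Proposition 6. The values of $t$ with a maximiser in $A$, and those with a maximiser in $B$, form nonempty closed sets covering $J_k$. These sets intersect, so $\mathcal A>0$ with probability at least $1-\delta$, for every $\delta$. ∎

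## Discussion

The exponent $3/4$ is the same for every fixed $p\ge2$. Gaps this small occur with probability tending to one, and no gap is parametrically smaller. By the adiabatic theorem [3], a linear schedule from $\Gamma=N^2$ to $0$ of duration $\exp(\omega_NN^{3/4})$ finds the exact optimum with probability tending to one, for any $\omega_N\to\infty$.

Theorem 2 counts windows containing a bottleneck. There are only $O(\log N)$ such windows, so its order is optimal. It does not determine the constant $\alpha$ of [7].

The theorems concern the gap, and do not exclude faster non-adiabatic protocols. They do not address the polynomial gap at the critical point, or a number of patterns that grows with $N$.

## Methods

**Conventions and typical disorder.** We write $O^*(x)$ for a quantity bounded by $C\varepsilon^{-j}x$, where $j$ does not depend on $\kappa$. This absorbs powers of $\ln N$, and of $1/t$ for $t\ge\varepsilon$. The exponent $\kappa$ is chosen last, so that $N^{-1/(20p)}$ and every $O^*(N^{-1/4})$ below are at most $\varepsilon^9$.

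For $m\in\mathbb R^p$ and a unit vector $u$, set

$$e_i(m)=\sqrt{\Gamma^2+(\xi_i\cdot m)^2},\qquad Y(\Gamma,m)=N^{-1/2}\sum_i(e_i-\mathbb Ee_i),$$

$$D^N_t(u)=\max_{|v|=1}Y(t,v)-Y(t,u).$$

The function $Y$ is homogeneous of degree one. Call a deterministic function $h(\xi;t,u)$ *regular* if $|h|+|\nabla_{t,u}h|\le C(1+|\xi|+1/t)^j$ for $0<t\le T$.

**Lemma 7.** *Fix $T\ge1$ and finitely many regular functions. There is a coupling such that, for each $\delta>0$, some $K$ and all large $N$, the following hold with probability at least $1-\delta$.*

*(D1) $\max_i|\xi_i|^2\le3\ln N$, and $\Sigma=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$ has spectrum in $[1/2,3/2]$.*

*(D2) $Y$ on the unit ball, and $D_t$ on $\mathcal S$ for $t\le T$, are $0.99$-Hölder with constant $K$. Also $|D_t^N-D_t|\le N^{-1/(20p)}$ for $t\le T$.*

*(D3) $N^{-1}\sum_ih(\xi_i;t,u)=\mathbb Eh+O^*(N^{-1/4})$ for the given functions, uniformly in $u$ and $t\in[\varepsilon,T]$.*

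*(D4) $|Y(t,u)-Y(0,u)|\le K\max(t,1/N)^{1.48}$ for $t\le1$.*

*(D5) $\sum_i(1+|\xi_i|^2)\mathbf 1\{|\xi_i\cdot u|\le s\}\le KNs$ for all $u$ and all $s\ge N^{-1/2}$.*

*(D6) For some $u^*\in\mathcal S$ and all $u$, $D^N_0(u)\ge\operatorname{dist}(u,u^*)^2/K$. Also $\Delta(0)\ge N^{-2}/K$.*

The proof is in the Supplementary Information. We work on this event, and constants may depend on $p,K,T$. The conclusions of Proposition 3 do not involve $K$, so they then hold with probability tending to one.

**Localisation of the magnetisation.** For $\Gamma>0$ the ground state $\psi$ is unique, positive and even. Denote its energy by $E_0$. Completing the square gives

$$H_m:=H+\frac N2|m-\hat m|^2=\Phi(m)+2\sum_ie_in_i,\qquad \Phi(m)=\frac N2|m|^2-\sum_ie_i .$$

Here $n_i$ projects onto the upper state of spin $i$ in the field with components $\Gamma$ and $\xi_i\cdot m$. Let $\Omega_m$ be the positive product ground state of $H_m$, and put $\mathcal N=\sum_in_i$. Since $H\le H_m$, we have $E_0\le\min\Phi$.

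We use a Gaussian form of IMS localisation [15]. Let $\mathsf n$ be the centred Gaussian density on $\mathbb R^p$ with covariance $(\sqrt\Gamma/N)I$. For a real unit vector $\phi$, put

$$\phi_m(\sigma)=\phi(\sigma)\sqrt{\mathsf n(m-\hat m(\sigma))},\qquad \nu(dm)=\|\phi_m\|^2dm .$$

Then $\nu$ is a probability measure. If $\sigma^i$ is $\sigma$ with spin $i$ flipped,

$$\int\phi_m(\sigma)\phi_m(\sigma^i)\,dm=e^{-|\xi_i|^2/(2N\sqrt\Gamma)}\phi(\sigma)\phi(\sigma^i).\tag{1}$$

Consequently

$$\int\langle\phi_m,H_m\phi_m\rangle dm\le\langle\phi,H\phi\rangle+\tfrac12\sqrt\Gamma\,(p+\operatorname{tr}\Sigma).$$

Define $U=\Phi-\min\Phi+2p\sqrt\Gamma$. The choice $\phi=\psi$ shows that $\Phi-E_0\le U$. For general $\phi$ we get

$$\int\Big\langle\phi_m,\Big(U(m)+2\sum_ie_in_i\Big)\phi_m\Big\rangle dm\le\langle\phi,(H-E_0)\phi\rangle+4p\sqrt\Gamma .\tag{2}$$

Next, $\Phi(m)=N\mathcal V(|m|)-\sqrt N\,Y(\Gamma,m)$, where $\mathcal V(r)=r^2/2-\mathbb E\sqrt{\Gamma^2+r^2Z^2}$. The ratio $\mathcal V'(r)/r$ is strictly increasing. Thus $\mathcal V$ is unimodal, with minimum at $0$ for $\Gamma\ge1$ and at $\rho=\rho_t$ for $\Gamma=\Gamma_t$.

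For $0\le t\le T$ we have $\mathcal V(r)-\mathcal V(\rho)\asymp(r-\rho)^2$. By (D2), homogeneity and Young's inequality,

$$\sqrt N\,|Y(\Gamma,ru)-Y(\Gamma,\rho u)|\le c'N(r-\rho)^2+C_{c'}N^{0.01}$$

for any $c'>0$. Hence, for all $r\ge0$ and unit vectors $u$,

$$cN(r-\rho)^2-CN^{0.01}\le U(ru)-\sqrt N\rho D^N_t(u)\le CN(r-\rho)^2+CN^{0.01}.\tag{3}$$

**Lower bound on the gap.** Suppose $N^{-4}\le\Gamma\le N$. We may assume $\Delta\le\sqrt\Gamma$, since otherwise $L\le2N^{-3/4}\ln N$.

Let $\chi=\chi_+-\chi_-$ be a real even eigenvector with energy $E_0+\Delta$, split into its positive and negative parts. Both parts are nonzero because $\chi\perp\psi$. Put $\phi_\pm=\chi_\pm/\|\chi_\pm\|$. The off-diagonal entries of $H$ are nonpositive, so $\phi_\pm$ have energy at most $E_0+\Delta$.

For $P=e^{-\beta(H-E_0)}$, pair the equation $P\chi=e^{-\beta\Delta}\chi$ with each of $\chi_\pm$. This gives $\langle\chi_+,P\chi_-\rangle\le\beta\Delta\|\chi_\pm\|^2$, and so

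$$\langle\phi_+,e^{-\beta(H-E_0)}\phi_-\rangle\le\beta\Delta .\tag{4}$$

For $\phi=\phi_\pm$, the measure $\nu$ gives mass at least $3/4$ to $\{|m|\le2\}$. By (2) and Markov's inequality, there are points $m=m_\pm$ with

$$|m|\le2,\qquad\|\phi_m\|\ge c,\qquad\Big\langle\phi_m,\Big(U+2\sum_ie_in_i\Big)\phi_m\Big\rangle\le C\sqrt\Gamma\,\|\phi_m\|^2 .\tag{5}$$

Since $\phi_\pm$ are even, either point may be replaced by its negative.

**Lemma 8.** *Suppose also that $\Gamma\ge N^{-2/5}$. Take a piecewise smooth path from $m_-$ to $m_+$ of length at most $N$, with unit tangent $\mathbf e$. Put $M=\sum_i\Gamma^2(\xi_i\cdot\mathbf e)^2/(4e_i^5)$. Then*

$$\ln\frac1\Delta\le\int\Big[\Big(1+\frac1{\ln N}\Big)\sqrt{2UM}+\frac{U\ln N}{\Gamma^2}\Big]d\ell+CN^{1/5}\ln N .$$

*Proof.* We bound the left side of (4) from below, in three steps.

*Overlap with a product state.* By (5), half the squared norm of $\phi_m$ lies in the space $\mathcal N\le j$, with $j\le CN^{1/5}$. This space is spanned by at most $(N+1)^j$ product eigenvectors of $H_m$. Both entries of each single-spin ground vector are at least $\Gamma/(2e_i)\ge1/N$. So each of these eigenvectors is bounded entrywise in modulus by $N^j\Omega_m$. Since $\phi\ge0$ and $\mathsf n\le N^C$,

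$$\langle\phi_\pm,\Omega_{m_\pm}\rangle\ge e^{-CN^{1/5}\ln N}.$$

*Waiting at the endpoints.* The operator $H_m-H$ is diagonal and nonnegative. By the Trotter formula, $e^{-\beta H}$ therefore dominates entrywise the time-ordered exponential of $-H_{m(s)}$, for any trajectory $m(s)$.

Let the trajectory rest at each endpoint for time $\tau=2\Gamma^{-1}\ln N$. Entrywise, $e^{-2\tau e_in_i}\ge(1-N^{-2})(1-n_i)$. Hence at the endpoints

$$e^{-\tau(H_m-E_0)}\ge\tfrac12e^{-\tau U(m)}|\Omega_m\rangle\langle\Omega_m|,\qquad\tau U(m)\le CN^{1/5}\ln N .$$

*Moving.* Along the path the spins evolve independently. For one spin, drop the index and write $(\xi\cdot m,\Gamma)=e(\cos\vartheta,\sin\vartheta)$. Let its state be $R(\cos\frac{\vartheta+\theta}2,\sin\frac{\vartheta+\theta}2)$, with $R=1$ and $\theta=0$ initially. After removing the scalar term $N|m|^2/2$, the equations of motion are

$$\dot R=eR\cos\theta,\qquad\dot\theta=-2e\sin\theta-\dot\vartheta,\qquad|\dot\vartheta|=\Gamma|\xi\cdot\dot m|/e^2 .$$

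If $|\dot m|\le\Gamma^2/\ln N$, then (D1) gives $|\dot\vartheta|\le2e/\sqrt{\ln N}$. So $|\sin\theta|\le1/\sqrt{\ln N}$ throughout. Therefore

$$\frac d{ds}\ln\Big(R\cos^2\frac\theta2\Big)=e+2e\sin^2\frac\theta2+\dot\vartheta\tan\frac\theta2\ge e-\Big(1+\frac1{\ln N}\Big)\frac{\dot\vartheta^2}{8e}.$$

The final amplitude on the ground vector is $R\cos\frac\theta2\ge R\cos^2\frac\theta2$. Multiplying over the spins, the amplitude from $\Omega_{m_-}$ to $\Omega_{m_+}$, with energy measured from $E_0$, is at least

$$\exp\Big(-\int\Big[U+\Big(1+\frac1{\ln N}\Big)\frac M2|\dot m|^2\Big]ds\Big).$$

Choose $|\dot m|=\min(\sqrt{2U/M},\Gamma^2/\ln N)$. The total time $\beta$ is at most $N^C$, and (4) gives the lemma. ∎

*Proof of Proposition 3(a).* Write $m_\pm=r_\pm u_\pm$. By (3), (5) and (D2), $|r_\pm-\rho|\le CN^{-0.495}$ and $u_\pm\in\mathcal M_t$.

Move radially to the sphere of radius $\rho$, follow a path whose action is within $\varepsilon/2$ of optimal for the metric defining $\mathcal A_t^\varepsilon$, and move radially again. The middle part has length $O^*(1)$. On it, (3), (D2) and (D3) give

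$$U\le\sqrt N\rho\,(D_t+\varepsilon^2),\qquad M=(1+o(1))\frac{N\lambda_t}{2\rho^3}.$$

Euclidean length is $\rho$ times angular length. So this part contributes at most $(1+o(1))N^{3/4}(\mathcal A_t^\varepsilon+\varepsilon/2)$ to $\int\sqrt{2UM}\,d\ell$. All remaining terms in Lemma 8 are $O^*(\sqrt N)$. ∎

**Upper bound on the gap.** We prove Proposition 3(b). Write $m=ru$ with $r=|m|$, and let $\nu(A)$ denote the probability that $u\in A$.

*Step 1: states of low energy.* Call $\phi$ *low* if $\langle\phi,(H-E_0)\phi\rangle=O^*(\sqrt N)$. Give $(\sigma,m)$ the joint law $\phi_m(\sigma)^2dm$. Write $\approx$ for equality up to $O^*(N^{-1/4})$ in the $L^2$ norm of this law.

For low $\phi$, equations (2), (3) and (D2) give

$$\hat m\approx m\approx\rho u,\qquad\int\langle\phi_m,\mathcal N\phi_m\rangle dm=O^*(\sqrt N),$$

$$\int D_t(u)\,d\nu\le\frac{\langle\phi,(H-E_0)\phi\rangle}{\rho\sqrt N}+C\varepsilon^9.\tag{6}$$

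Let $o_i$ be real symmetric single-spin operators of norm at most one, with zero mean in $\Omega_m$. For every vector $\chi$,

$$\Big\|\sum_io_i\chi\Big\|^2\le CN\langle\chi,(\mathcal N+1)\chi\rangle .$$

To see this, write $o_i=\alpha_in_i+\beta_i(c_i+c_i^\dagger)$, with $c_i$ the lowering operator. For the first sum use $\mathcal N^2\le N\mathcal N$. For $\sum\beta_ic_i$ use Cauchy–Schwarz. For its adjoint use $[\sum\beta_ic_i,\sum\beta_ic_i^\dagger]\le N$.

Put $s^z=\xi\cdot u/f_{t,u}$ and $s^x=t/f_{t,u}$. The spin expectations in $\Omega_{ru}$ differ from these by $O^*(|r-\rho|)$. With (D3), we obtain for low $\phi$, regular $h$ and $\alpha\in\{x,z\}$

$$\int\Big\|\Big(\frac1N\sum_ih(\xi_i;t,u)\sigma_i^\alpha-\mathbb E[hs^\alpha]\Big)\phi_m\Big\|^2dm=O^*(N^{-1/2}).\tag{7}$$

Here and below, $\mathbb E$ averages over a fresh Gaussian vector $\xi$.

*Step 2: choice of field.* For $\phi=\psi$, (6) gives $\nu(\mathcal M_t)=1-o(1)$. At the two endpoints of $J$, the direction of $\hat m$ therefore concentrates within $o(\varepsilon)$ of $A$ and of $B$ respectively. This proves the overlap claim.

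The number $\nu(A)$ is continuous in $t$. Fix $t\in J$ where it equals $1/2$. There $\nu(B)=1/2-o(1)$.

*Step 3: a reaction coordinate.* Average the function $\min(d_t(u,A),a)$ over rotations within $\varepsilon^{10}$ of the identity, using a smooth weight. By (D2), the result is an even function $b$ with $\|b\|_{C^3}=O^*(1)$ and

$$|\nabla b|^2\le\lambda_t(D_t+C\varepsilon^9),\qquad|b|\le C\varepsilon^9\text{ on }A,\qquad|b-a|\le C\varepsilon^9\text{ on }B.\tag{8}$$

Evaluating $b$ at the direction of $\hat m$ would not give the sharp constant, so we add a correction. Set

$$w(\xi,u)=\frac{\xi\cdot\nabla b(u)}{2\lambda_tf_{t,u}(\xi)^2},\qquad Q(\sigma,u)=b(u)+\frac1N\sum_iw(\xi_i,u)\sigma_i .$$

Extend $Q$ to $m=ru$ by multiplying it by a fixed smooth cutoff in $r/\rho$, equal to one near $1$ and supported in $[1/2,2]$. Define $\mathcal F(\sigma)=Q(\sigma,\hat m(\sigma))$. This function is even.

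Since $\nabla b\perp u$, the variables $\xi\cdot\nabla b$ and $\xi\cdot u$ are independent. The definition of $\lambda_t$ then gives

$$\mathbb E[ws^z]=0,\qquad\mathbb E[w\nabla_us^z]=\nabla b,\qquad2\Gamma\,\mathbb E[w^2s^x]=\frac{\rho}{\lambda_t}|\nabla b|^2.\tag{9}$$

Differentiating the first identity gives $\mathbb E[s^z\nabla_uw]=-\nabla b$.

The functions $w$, $\nabla_uw$ and $w^2$ are combinations of finitely many fixed regular functions, with coefficients $O^*(1)$. So (7) applies to them. The first two $m$-derivatives of $Q$ are $O^*(1)$. For every low $\phi$ it follows that

$$\mathcal F\approx b(u),\qquad\nabla_mQ(\sigma,\hat m)\approx0.\tag{10}$$

Flipping spin $i$ changes one summand of $Q$ and moves $\hat m$ by $2|\xi_i|/N$. By Taylor's formula, for all $i$,

$$\frac N2|\mathcal F(\sigma)-\mathcal F(\sigma^i)|\le|w(\xi_i,u)|+\mathcal R(\sigma,m),\tag{11}$$

where $\mathcal R=O^*(|\hat m-\rho u|+|\nabla_mQ(\sigma,\hat m)|+1/N)$. Thus $\mathcal R=O^*(1)$ everywhere, and $\mathcal R\approx0$ for low $\phi$.

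*Step 4: decay under the barrier.* Put

$$F=(1-\varepsilon)N^{3/4}\min(\mathcal F,a-\mathcal F),\qquad\phi=e^F\psi/\|e^F\psi\| .$$

The eigenvalue equation for $\psi$ gives

$$\langle\phi,(H-E_0)\phi\rangle=\Gamma\sum_{\sigma,i}\big[\cosh(F(\sigma)-F(\sigma^i))-1\big]\phi(\sigma)\phi(\sigma^i).$$

The differences of $F$ are $O^*(N^{-1/4})$, so $\phi$ is low. Expand the hyperbolic cosine, insert (1) and (11), and bound the terms containing $\mathcal R$ by Cauchy–Schwarz. The right side is at most

$$(1-\varepsilon)^2\frac{2\Gamma}{\sqrt N}\int\Big\langle\phi_m,\sum_iw(\xi_i,u)^2\sigma_i^x\phi_m\Big\rangle dm+O^*(N^{1/4}).$$

By (7), (9) and (8), this is at most

$$(1-\varepsilon)^2\rho\sqrt N\int(D_t+C\varepsilon^9)\,d\nu+O^*(N^{1/4}).$$

Comparison with (6) yields $\int D_t\,d\nu\le C\varepsilon^8$. So $\nu(A\cup B)=1-o(1)$ for this $\phi$ too. By (8) and (10), $F\le\varepsilon N^{3/4}$ on a set of $\phi^2$-mass at least $1/2$. Therefore

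$$\|e^F\psi\|^2\le2e^{2\varepsilon N^{3/4}} .$$

*Step 5: a trial state.* Let $S=\{\mathcal F<a/2\}$, and let $q$ be its $\psi^2$-mass. By Step 2, (8) and (10), $q=1/2+o(1)$. The vector $(\mathbf 1_S-q)\psi$ is even and orthogonal to $\psi$. The variational principle gives

$$q(1-q)\Delta\le\Gamma\sum_{\sigma\in S,\ \sigma^i\notin S}\psi(\sigma)\psi(\sigma^i).$$

At both ends of each edge in this sum, $F\ge(1-\varepsilon)aN^{3/4}/2-1$. Hence $\Delta\le CNe^{-(1-\varepsilon)aN^{3/4}}\|e^F\psi\|^2$, which proves Proposition 3(b). ∎

**The two ends of the schedule.** We prove Proposition 4. We use Lemma 7 and equation (3) only with their parameter $T$ equal to one, so the constants $C$ below do not depend on the $T$ of the proposition.

*Case $\Gamma\ge N$ or $\Gamma\le N^{-4}$.* Weyl's inequality, with (D1) or (D6) respectively, gives $\Delta\ge cN^{-2}$.

*Case $2\le\Gamma\le N$.* Here $N/4\le\nabla^2\Phi\le N$, and $\Phi$ is minimal at $0$. By (5), $|m_\pm|^2\le C\sqrt\Gamma/N$. On the segment joining the two points, $U\le C\sqrt\Gamma$ and $M\le N\Gamma^{-3}$. Lemma 8 gives $L=o(1)$.

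*Case $\Gamma_T\le\Gamma\le2$.* By (5) and (D2), $\mathcal V(|m_\pm|)\le\min\mathcal V+CN^{-1/2}$. So $|m_\pm|\le2\rho_T$ for large $N$. Join the points by a circular arc and a radial segment. Unimodality of $\mathcal V$ gives $U\le C\sqrt N$ on this path, and $M\le CN$. Lemma 8 gives $L\le C\rho_T+o(1)$, and $\rho_T\to0$ as $T\to\infty$.

It remains to treat $N^{-4}\le\Gamma\le\Gamma_{1/T}$. By (3) and (5), $|r_\pm-\rho|\le CN^{-0.495}$. We also have the exact inequality $U(ru)\ge\sqrt N\,rD^N_{\Gamma/r}(u)$. Put $\bar\Gamma=\max(\Gamma,N^{-2/5})$. Then (5) and (D4) give

$$D_0^N(u_\pm)\le C\sqrt{\Gamma/N}+C\bar\Gamma^{1.48}\le C\bar\Gamma^{1.48}.$$

By (D6), after choosing signs,

$$|u_\pm-u^*|\le C\bar\Gamma^{0.74}.\tag{12}$$

*Case $N^{-2/5}\le\Gamma\le\Gamma_{1/T}$.* Use two radial segments and a great-circle arc at radius $\rho$. This path has length at most $C\Gamma^{0.74}$. On it, (3) and (D2) give $U\le C\sqrt N\,\Gamma^{0.73}$. Summing (D5) over dyadic slabs gives $M\le CN\Gamma^{-2}$. By Lemma 8,

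$$\ln(1/\Delta)\le CN^{3/4}\Gamma^{0.105}+CN^{0.712}\ln N .$$

Thus $L\le CT^{-0.105}+o(1)$.

*Case $N^{-4}\le\Gamma\le N^{-2/5}$.* Let $\sigma_i^*=\operatorname{sgn}(\xi_i\cdot u^*)$. By (D5), at most $KN^{11/15}$ sites have $|\xi_i\cdot u^*|\le N^{-4/15}$. At every other site, (12) shows that $\xi_i\cdot m_\pm$ has sign $\sigma_i^*$ and modulus at least $cN^{-4/15}$. At such a site, the projection onto $\sigma_i=-\sigma_i^*$ is at most $2n_i+2\Gamma^2/e_i^2$.

By (5), the mean Hamming distance from $\sigma^*$ in either normalised state $\phi_m$ is at most

$$C\big(N^{11/15}+N^{4/15}+N^{23/15}\Gamma^2\big)\le CN^{11/15}.$$

Counting configurations, we find $\sigma_\pm$ within distance $CN^{11/15}$ of $\sigma^*$ such that $\phi_\pm(\sigma_\pm)\ge e^{-CN^{11/15}\ln N}$.

Take $\beta=1/N$. Since $E_0\ge-N$, the matrix $e^{-\beta(H-E_0)}$ dominates $e^{-1}e^{\beta\Gamma\sum_i\sigma_i^x}$ entrywise. Its entry between configurations at distance $j$ is therefore at least $e^{-1}(\Gamma/N)^j$. Now (4) gives $\ln(1/\Delta)\le CN^{11/15}\ln N=o(N^{3/4})$. ∎

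## Supplementary Information

We realise the field as $X_t(u)=W(f_{t,u})$, where $W$ is the isonormal Gaussian process on $L^2(\gamma)$ and $\gamma$ is the standard Gaussian density on $\mathbb R^p$. Norms and inner products of functions refer to this space.

**Estimates on the disorder.** We prove Lemma 7. Statement (D1) follows from Gaussian tails and the law of large numbers.

*(D2).* The increments of $Y$ and $X$ are sub-Gaussian on the scale of the Euclidean distance, uniformly in $N$. Kolmogorov's criterion gives the Hölder bounds, with constants of bounded mean.

For the coupling we use Yurinskii's theorem [16]. Consider a sum of independent centred vectors in $\mathbb R^j$ whose third absolute moments add up to $\mu_3$. It can be coupled to a Gaussian vector with the same covariance so that their distance exceeds $3x$ with probability at most $Cy(1+|\ln y|/j)$, where $y=\mu_3jx^{-3}$.

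Apply this to $Y$ on a net of $[0,T]\times\mathcal S$ with mesh $x=N^{-1/(10p)}$. Then $j=O(N^{1/10})$, $\mu_3=O(j^{3/2}N^{-1/2})$ and $y=O(N^{-1/10})$. The Gaussian field $W(f_{t,u}-\mathbb Ef_{t,u})$ differs from $X$ by a function of $t$ alone, which does not affect $D_t$. The Hölder bounds extend the estimate off the net.

*(D3).* For each fixed $q$, the $L^q$ norm of the error at a given $(t,u)$ is $O^*(N^{-1/2})$. Take a union bound over a net of mesh $1/N$, with $q$ large, and interpolate using regularity.

*(D4).* Let $s\in[1/(2N),1]$ be dyadic and $t\le s$. We have $0\le f_{t,u}-f_{0,u}\le\min(s,s^2/|\xi\cdot u|)$, so this difference has variance at most $Cs^3$. For $x\ge1$, Bernstein's inequality gives

$$\Pr\big(|Y(t,u)-Y(0,u)|>xs^{3/2}\big)\le2e^{-cx}.$$

Take $x=K's^{-0.02}$, and sum over a net of mesh $s^2$ and over $s$. The sum is small for large $K'$. Interpolate by (D2).

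*(D5).* The summands form a Vapnik–Chervonenkis class with square-integrable envelope. For such a class, the expected uniform deviation of the empirical sum is $O(\sqrt N)$ [17, Theorem 2.14.1]. The mean of the sum is at most $CNs$.

*(D6), quadratic growth.* Let $m^*$ maximise $|\hat m|$, and put $u^*=m^*/|m^*|$. With probability tending to one, $|m^*|\ge1/2$.

The whitened patterns $\Sigma^{-1/2}\xi_i$ are independent of $G=\sqrt N(\Sigma-I)$. Condition on them. The vectors $x(\sigma)=\Sigma^{-1/2}\hat m(\sigma)$ are then fixed, with $|x|\le1$, and

$$\sqrt N|m^*|^2=\max_\sigma\big(\sqrt N|x|^2+x^{\mathsf T}Gx\big).$$

The right side is convex and $1$-Lipschitz in each independent entry of $G$. Along a coordinate line, its second derivative is a measure of mass at most $2$. By the Hardy–Littlewood maximal inequality, outside a set of length $C/\Lambda$ the function is differentiable and exceeds its tangent by at most $\Lambda z^2$ at every displacement $z$.

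The law of $G$ is tight. Its Wishart density converges locally uniformly to a Gaussian density, by Stirling's formula. So for large $\Lambda$, the tangent bound holds in all coordinates with probability close to one.

Compare this bound with the affine function belonging to any $\sigma$, and optimise over $z$. With $x^*=\Sigma^{-1/2}m^*$, we obtain

$$\sqrt N(|m^*|^2-|\hat m|^2)\ge c\|xx^{\mathsf T}-x^*x^{*\mathsf T}\|^2\ge c\min_\pm|\hat m\mp m^*|^2 .$$

For $\sigma_i=\operatorname{sgn}(\xi_i\cdot u)$ we have $D_0^N(u)=\sqrt N(|m^*|-u\cdot\hat m)$. Equivalently,

$$2|m^*|D_0^N(u)=\sqrt N\Big(|m^*|^2-|\hat m|^2+\big||m^*|u-\hat m\big|^2\Big).$$

The triangle inequality now gives the growth bound.

*(D6), classical gap.* We use an isolation argument in the spirit of [18]. The best and second-best pairs $\pm\sigma$ differ in $\sigma_1\sigma_i$ for some $i$. Their values of $N|\hat m|$ are then $\mathcal H(\xi_1+\xi_i)$ and $\mathcal H(\xi_1-\xi_i)$, in some order. Here $\mathcal H(x)=\max_z|x+z|$, and $z$ ranges over the signed sums of the other patterns.

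The two arguments are independent Gaussian vectors. The function $\mathcal H$ is convex, with $|\nabla\mathcal H|=1$ almost everywhere. Convex sets in $\mathbb R^p$ have Gaussian perimeter at most $4p^{1/4}$ [19]. By the coarea formula, each of the two values has a bounded conditional density.

A union bound over $i$ shows that the values differ by at least $N^{-2}$ with probability $1-O(1/N)$. Since $|m^*|\ge1/2$, this gives $\Delta(0)\ge cN^{-2}$. ∎

**Generic crossings.** We prove Proposition 5. Fix $t>0$ and distinct points $u_j\in\mathcal S$. We claim that the values, $t$-derivatives and spherical gradients of $X$ at these points form a nondegenerate Gaussian vector.

A linear relation among them would give $\sum_jP_j(\xi)/f_{t,u_j}(\xi)=0$, where

$$P_j=\alpha_j\big(t^2+(\xi\cdot u_j)^2\big)+\beta_jt+(\xi\cdot u_j)(\xi\cdot v_j),\qquad v_j\perp u_j .$$

On a generic line through the origin, the square roots have distinct branch points. Analytic continuation around one branch point changes the sign of one term only. Hence every $P_j$ vanishes. Its quadratic part gives $\alpha_ju_j+v_j=0$, so $\alpha_j=0$ and $v_j=0$. Then $\beta_j=0$, which proves the claim.

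Bulinskaya's lemma [20, Proposition 6.11] says that a $C^1$ random map from an open subset of $\mathbb R^j$ to $\mathbb R^{j+1}$ almost surely has no zero, if its one-point densities are locally uniformly bounded. Each event to be excluded gives a zero of such a map, in local charts:

| Event | Variables | Equations |
|---|---|---|
| Three critical points of equal height | $3(p-1)+1$ | $3(p-1)+2$ |
| Two of equal height and equal $t$-derivative | $2(p-1)+1$ | $2(p-1)+2$ |
| Two of equal height at fixed $t$ | $2(p-1)$ | $2(p-1)+1$ |

This proves Proposition 5. ∎

**Statistics near the global maximum.** We prove Proposition 6. The Sudakov–Fernique, Dudley and Borell–TIS inequalities are used as in [21]. Let $u_0$ be a maximiser of $X_0$, chosen measurably from $X_0$. For $10\le k\le n$ and a field $G$, define

$$R_k(G)=t_k^{-3/2}\sup\{G_t(u)-G_t(u'):\ t\in J_k,\ u\in\mathcal S,\ \operatorname{dist}(u',u_0)\le13t_k\}.$$

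This functional is nonnegative and subadditive.

*Step 1: the classical maximiser stays competitive.* We show that

$$\mathbb E\sum_kR_k(X)\le Cn.\tag{13}$$

Split $X_t(u)-X_t(u')$ into $X_t(u)-X_0(u_0)$ and $X_0(u_0)-X_t(u')$.

For the first part, rotation invariance gives, for $s,t\le2t_k$,

$$\begin{aligned}\|f_{t,u}-f_{s,v}\|^2&=\tfrac12\|f_{t,u}-f_{t,v}\|^2+\tfrac12\|f_{s,u}-f_{s,v}\|^2+\langle f_{t,u}-f_{s,u},f_{t,v}-f_{s,v}\rangle\\&\le\|f_{0,u}-f_{0,v}\|^2+Ct_k(t-s)^2 .\end{aligned}$$

We used that $x\mapsto\sqrt{t^2+x^2}$ is $1$-Lipschitz, and that $\|\partial_tf_{t,u}\|^2\le Ct$. Apply the Sudakov–Fernique inequality with the comparison field $X_0(u)+C\sqrt{t_k}\,tZ$, where $Z$ is independent. The supremum of the first part then has mean at most $Ct_k^{3/2}$.

For the second part, let $\bar u'$ be the reflection of $u'$ through a centre $v$, and put

$$h=t_k^{-3/2}\big(2f_{0,v}-f_{t,u'}-f_{0,\bar u'}\big).$$

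Let $\Theta_k(v)$ be the supremum of $W(h)$ over $t\in J_k$ and $\operatorname{dist}(u',v)\le13t_k$. Since $X_0(\bar u')\le X_0(u_0)$, the second part is at most $t_k^{3/2}\Theta_k(u_0)$.

The identity $|x+y|+|x-y|=2\max(|x|,|y|)$ and the bound $\sqrt{t^2+x^2}-|x|\le t^2/\max(t,|x|)$ give

$$|h|\le C\mathfrak e_k,\qquad\mathfrak e_k=\frac{t_k^{1/2}(1+|\xi|)^2}{t_k+|\xi\cdot v|},\qquad\langle\mathfrak e_j,\mathfrak e_k\rangle\le C2^{-|j-k|/4}.\tag{14}$$

Changing $(t,u')$ by $st_k$ changes $h$ by at most $C\min(\mathfrak e_k,\,st_k^{-1/2}(1+|\xi|))$. This has squared norm at most $Cs$. Dudley's bound therefore gives $\mathbb E\Theta_k(v)\le C$ for fixed $v$.

By (14), $\sum_k\Theta_k(v)$ is a supremum of Gaussian variables of variance at most $Cn$. Take a net of centres with mesh $4^{-n}$, which has $e^{O(n)}$ points. The Borell–TIS inequality bounds the expected maximum of the sum over this net by $Cn$. The Hölder bound on $X$ extends this to all centres, including $u_0$. This proves (13).

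*Step 2: a mode with two competing wells.* Knysh's Laguerre expansion [7] shows that the potential contains noise that is absent at $\Gamma=0$. We select one mode of this noise at each scale.

Let $\eta$ be a continuous, compactly supported, radial function on $\mathbb R^p$ with $\int\eta(z)|z|\,dz=0$. Put

$$g(r)=\int\eta(z)\sqrt{1+r^2z_1^2}\,dz=\int\eta(z)\Psi(r|z|)\,dz .$$

Here $\Psi(s)$ is the average of $\sqrt{1+s^2\omega_1^2}-s|\omega_1|$ over unit vectors $\omega$. We have $0<\Psi(s)\le C\min(1,s^{-3/4})$, so $|g(r)|\le C\min(1,r^{-3/4})$.

These functions $g$ are dense in $C_0[1/2,\infty)$. Indeed, suppose a finite signed measure $\mu$ annihilates all of them. Then $\int\Psi(rs)\mu(dr)$ is a constant multiple of $s$. It is also bounded, so it vanishes. Integrating against $s^{\zeta-1}ds$ gives $\int r^{-\zeta}\mu(dr)=0$ for $0<\zeta<3/4$. Uniqueness of the Laplace transform gives $\mu=0$.

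Let $g_0$ be piecewise linear, with values $2,0,0,1,0$ at $r=\frac12,1,4,5,6$, and zero for $r\ge6$. Fix $\eta$ such that $|g-g_0|\le1/10$ on $[1/2,\infty)$.

In coordinates $\xi=(\xi',x)$ with $x=\xi\cdot u_0$, define

$$h_k(\xi)=t_k^{-1/2}\eta(\xi',x/t_k)/\gamma(\xi).$$

Let $\theta\in[0,\pi/2]$ be the angle between $u$ and $u_0$, and set $y_k(u)=(\cos^2\theta+t_k^{-2}\sin^2\theta)^{1/2}$. A change of variables gives

$$\langle h_k,f_{0,u}\rangle=0,\qquad\langle h_k,f_{t,u}\rangle=t_k^{1/2}\,t\,g\big(t_ky_k(u)/t\big)\quad(t>0).\tag{15}$$

*Step 3: independent amplitudes.* We have $|h_k|\le C\mathfrak e_k$. By (14), the Gram matrix $\mathsf G$ of the $h_k$ has norm at most $b_0^2$, for a constant $b_0$ independent of $n$. It does not depend on $u_0$.

Add an independent Gaussian vector with covariance $I-\mathsf G/b_0^2$ to the vector $(W(h_k)/b_0)_k$, and call the result $(z_k)$. By (15), conditionally on $X_0$, the $z_k$ are independent standard Gaussians. Their conditional covariance with $X_t(u)$ is

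$$\pi_k(t,u)=\langle h_k,f_{t,u}\rangle/b_0 .$$

So $(z_k)$ is independent of the pair $(X_0,X')$, where $X'=X-\sum_kz_k\pi_k$.

The decay of $g$ gives $R_k(\pm\pi_j)\le C2^{-|j-k|/4}$. With (13), this yields $\mathbb E\sum_kR_k(X')\le Cn$. For a suitable $K_1$, with probability at least $1-\delta/2$, at least $n/2$ indices have $R_k(X')\le K_1$.

Extend $(z_j)$ to an independent standard Gaussian sequence indexed by $\mathbb Z$, and put $S_k=\sum_{j\ne k}2^{-|j-k|/4}|z_j|$. Fix $K_2=2\mathbb ES_k$. If $R_k(X')\le K_1$ and $S_k\le K_2$, then

$$R_k(X-z_k\pi_k)\le K_3:=K_1+CK_2 .$$

Let $\Lambda=2b_0(K_3+1)$. The events $\{S_k\le K_2,\ \Lambda\le z_k\le2\Lambda\}$ all have the same positive probability. They are shifts of one event of an independent sequence, so their covariances tend to zero with the separation.

Condition on $(X_0,X')$ and apply Chebyshev's inequality. For large $n$, with probability at least $1-\delta$, at least $cn$ indices satisfy both

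$$R_k(X-z_k\pi_k)\le K_3\qquad\text{and}\qquad\Lambda\le z_k\le2\Lambda .$$

*Step 4: the crossing.* For such an index, let $A=\{y_k\le2\}$ and $B=\{4\le y_k\le12\}$. Both lie in the cap of radius $13t_k$ around $u_0$. Since $|dy_k/d\theta|\le1/t_k$, their angular distance is at least $2t_k$. On the cap, $D_t\le(K_3+C\Lambda)t_k^{3/2}$ for $t\in J_k$.

Put $\tau=t/t_k\in[1,2]$. Suppose $u'$ lies in the cap and

$$g_0(y_k(u')/\tau)-g_0(y_k(u)/\tau)\ge1.\tag{16}$$

Then (15) gives

$$D_t(u)\ge X_t(u')-X_t(u)\ge(0.8\Lambda/b_0-K_3)\,t_k^{3/2}\ge t_k^{3/2}.$$

Condition (16) holds in each of the three required cases.

- If $u$ is outside the interior of $A\cup B$, then $g_0(y_k(u)/\tau)=0$. Choose $u'$ with $y_k(u')=5\tau$.
- If $\tau=1$ and $u\in A$, the same choice works.
- If $\tau=2$ and $u\in B$, then $g_0(y_k(u)/2)\le1$. Choose $u'=u_0$, where $g_0(1/2)=2$.

This proves Proposition 6. ∎
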